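\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\cC{\mathcal C}
\newcommand\cCone{\mathcal{C}^{(1)}}
\newcommand\cCtwo{\mathcal{C}^{(2)}}
\newcommand\cB{\mathcal B}
\newcommand\cP{\mathcal P}
\newcommand\cQ{\mathcal Q}
\newcommand\ECS{\mathrm{ECS}}
\newcommand\PG{\mathrm{PG}}
\newcommand\bigO{\mathcal O}
\newcommand\eps{\varepsilon}

\begin{document}
\title{How Different Can Two Clusterings Be When They Agree on Every Pair?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Omega index and the Element-Centric Similarity (ECS) see a clustering only through pairs of objects, so they can give a perfect score to two different overlapping clusterings.
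We ask how different these clusterings can be, as measured by the $F^*_{wo}$ score of DeWolfe, Pra\l{}at, and Th\'eberge.
If every cluster has at least two objects and every object is in at most $\Delta$ clusters, we prove that a perfect ECS gives each cluster a match with Jaccard index at least $\Delta/(2\Delta^2-3\Delta+2)$.
For $\Delta\ge3$, the resulting bound on $F^*_{wo}$ is best possible if and only if $\Delta-1$ is a prime power, and every extremal pair comes from the points and planes of a three-dimensional projective space.
A perfect Omega index guarantees nothing for an individual cluster, but it forces $F^*_{wo}\ge1/(2\eta-1)$ when the average overlap is at most $\eta$, and this is asymptotically sharp.
\end{abstract}

\section{Introduction}
A partition is determined by the pairs of objects that it groups together, and many comparison measures are built on this fact.
Two standard measures for overlapping clusterings, the Omega index~\cite{omega} and the ECS~\cite{ecs}, also start from pairs, although pairs no longer determine the clusters.
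DeWolfe, Pra\l{}at, and Th\'eberge~\cite{dpt} raise this objection against the ECS, using a block design as an example, and propose a score $F^*_{wo}$ that matches the clusters directly.
Their example does not say how serious the problem can be.
If an algorithm obtains a perfect ECS or Omega index on a benchmark, how well must it have recovered the clusters?

In this note, we show that the worst possible value of $F^*_{wo}$ is asymptotic to $1/(2\Delta)$ for both measures, where $\Delta$ bounds the number of clusters that contain an object.
The guarantee does not depend on the number of objects or on the sizes of the clusters.
For the ECS, we find the exact worst case whenever $\Delta-1$ is a prime power and describe all clusterings that attain it.
We also extend the guarantee to imperfect scores and to measures that use larger tuples.

\section{Related Work}
The \textit{Omega} index~\cite{omega} is a chance-corrected proportion of the pairs that share equally many clusters in the two clusterings.
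The \textit{ECS}~\cite{ecs} turns each clustering into a weighted graph on the objects and compares personalized PageRank vectors.
As far as we know, no lower bound on a set-matching score has previously been derived from either measure for overlapping clusterings.

Replacing each cluster by a clique is known as \textit{hypergraph projection}.
LaRock and Lambiotte~\cite{twins} enumerate small hypergraphs with the same weighted projection, Wang and Kleinberg~\cite{wk} describe the patterns that obstruct reconstruction, and Bresler et al.~\cite{bgpy} study when a random hypergraph can be recovered.
These works ask which hyperedges are recovered exactly.
In our worst case no cluster is recovered exactly, and the question is how close the clusters must still be.
Our examples are classical configurations: the tetrahedron is one of Whitney's exceptional graphs~\cite{whitney}, the points and planes of a projective space give the two families of maximal cliques of a Grassmann graph~\cite[Section 9.3]{bcn}, and Proposition~\ref{prop:net} uses part of a derivable net~\cite{ostrom}.
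What is new is that they are extremal, or nearly so.

The closest result is a theorem of F\"uredi~\cite{furedi} on \textit{intersecting hypergraphs}, extended to non-uniform hypergraphs by F\"uredi, Kahn, and Seymour~\cite{fks}.
In our language, if every two objects of a set $A$ share a cluster and each is in at most $\Delta$ clusters, then some cluster contains at least a fraction $\Delta/(\Delta^2-\Delta+1)$ of $A$.
This bounds the recall but not the Jaccard index, since that cluster may be far larger than $A$.
We borrow F\"uredi's idea of counting the tight constraints at a vertex of a linear program, and apply it with weights and capacities that depend on the cluster sizes.

\section{The Measures}
Let $X$ be a set of $n$ objects.
Throughout, a \textit{clustering} is a non-empty set of subsets of $X$, called \textit{clusters}, each with at least two objects.
Singletons have to be excluded, because neither pair-based measure can tell an isolated singleton from an \textit{outlier}, that is, an object in no cluster~\cite{dpt}.

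Let $d(x)$ be the number of clusters containing $x$, and let $c(x,y)$ be the number containing both $x$ and $y$.
Let $O$ be the set of outliers and $M$ the sum of the cluster sizes.
Superscripts show whether a quantity refers to $\cCone$ or to $\cCtwo$.
The two clusterings have \textit{overlap at most} $\Delta$ if $d^{(1)}(x),d^{(2)}(x)\le\Delta$ for all $x$.
Their \textit{average overlap} is
\[
\eta=\max_{k\in\{1,2\}}\frac{M^{(k)}}{|X\setminus O^{(k)}|}\le\Delta .
\]

First, we recall the score from~\cite{dpt}.
For two sets, let
\[
F_1(A,B)=\frac{2|A\cap B|}{|A|+|B|},\qquad
F^*(A,B)=\frac{|A\cap B|}{|A\cup B|}=\frac{F_1(A,B)}{2-F_1(A,B)},
\]
and write $F_1(A,\cC)$ and $F^*(A,\cC)$ for the maxima over $B\in\cC$.
The directed scores are
\begin{align*}
\hat F^*_w(\cCone,\cCtwo)&=\sum_{A\in\cCone}\frac{|A|}{M^{(1)}}F^*(A,\cCtwo),\\
\hat F^*_{wo}(\cCone,\cCtwo)&=\frac{|O^{(1)}|}{n}F^*(O^{(1)},O^{(2)})+\frac{|X\setminus O^{(1)}|}{n}\hat F^*_w(\cCone,\cCtwo),
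\end{align*}
where the outlier term is zero if $O^{(1)}$ is empty.
Averaging over the two directions gives $F^*_w$ and $F^*_{wo}$.
If $O^{(1)}=O^{(2)}=O$, then
\begin{equation}\label{eq:out}
F^*_{wo}=\frac{|O|}{n}+\Big(1-\frac{|O|}{n}\Big)F^*_w\ge F^*_w .
\end{equation}

Next, we define the ECS.
For an object $x$ that is not an outlier, let
\[
K(x,y)=\sum_{C\ni x,y}\omega(|C|),\qquad W(x,y)=\frac{K(x,y)}{d(x)} .
\]
For an outlier, let $W(x,x)=1$ and let the rest of the row be zero.
Gates et al.~\cite{ecs} take $\omega(k)=1/k$ and include the loop $y=x$.
One can instead take $\omega(k)=1/(k-1)$ and $K(x,x)=0$, which is the version in which the block design example of~\cite{dpt} is exact.
All of our results hold for both versions.
In both, $K$ is symmetric and $W$ is a stochastic matrix.
For a parameter $\alpha\in(0,1)$, let
\[
\Pi=(1-\alpha)(I-\alpha W)^{-1},\qquad
\ECS=1-\frac{\|\Pi^{(1)}-\Pi^{(2)}\|}{2\alpha n},
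\]
where $\|\cdot\|$ is the sum of the absolute values of the entries.
Thus $\ECS=1$ if and only if $W^{(1)}=W^{(2)}$.

Finally, the Omega index is perfect if and only if $c^{(1)}(x,y)=c^{(2)}(x,y)$ for all $x\ne y$.
The \textit{co-clustering graph} joins two distinct objects when they share a cluster.
If either measure is perfect, then the clusterings have the same co-clustering graph, and hence the same outliers.

\section{Guarantees}
In this section, we determine what a perfect score implies about the clusters.
For an integer $\Delta\ge2$, let
\[
N=\Delta^2-\Delta+1,\qquad
\varphi(\Delta)=\frac{\Delta}{2N-\Delta}=\frac{\Delta}{2\Delta^2-3\Delta+2}.
\]

We start with the example that turns out to be the worst.
For a prime power $q$, let the objects be the lines of the projective space $\PG(3,q)$.
The clustering $\cP_q$ has one cluster for each point, consisting of the lines through it.
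The clustering $\cQ_q$ has one cluster for each plane, consisting of the lines in it.
For $q=1$, use the edges, vertices, and faces of a tetrahedron.

\begin{prop}\label{prop:pg}
Let $\Delta=q+1$.
The clusterings $\cP_q$ and $\cQ_q$ have overlap $\Delta$, a perfect ECS, and a perfect Omega index, while $F^*_{wo}(\cP_q,\cQ_q)=\varphi(\Delta)$.
\end{prop}
\begin{proof}
A line contains $\Delta$ points and lies in $\Delta$ planes, and every cluster has size $q^2+q+1=N$.
Two distinct lines share one cluster of each clustering if they meet, and none otherwise.
Hence the two clusterings have the same $c$ and the same $W$.
The clusters of a point and a plane share $\Delta$ lines if the point is in the plane, and none otherwise.
So every best match has $F^*=\Delta/(2N-\Delta)$.
\end{proof}

Our main result says that under a perfect ECS, not even one cluster can be matched worse than this.

\begin{thm}\label{thm:ecs}
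Let $\cCone$ and $\cCtwo$ have overlap at most $\Delta$, where $\Delta\ge2$, and suppose that $\ECS=1$.
Then every cluster of either clustering has a match in the other with $F^*\ge\varphi(\Delta)$.
In particular, $F^*_{wo}(\cCone,\cCtwo)\ge\varphi(\Delta)$.
\end{thm}
\begin{proof}
By symmetry and~\eqref{eq:out}, it is enough to fix $A\in\cCone$ and show that $\theta=F_1(A,\cCtwo)$ is at least $\Delta/N$.
Let $a=|A|$, let $\cB$ be the set of clusters of $\cCtwo$ that meet $A$, and put $w_B=\min\{1,a/|B|\}$ for $B\in\cB$.
We abbreviate $d^{(2)}(x)$ to $d_x$.

\textbf{Step 1: a weighted covering condition.}
For distinct $x,y\in A$, we have $K^{(1)}(x,y)\ge\omega(a)>0$.
Since $W^{(1)}=W^{(2)}$ and $K$ is symmetric,
\[
\frac{d^{(2)}(x)}{d^{(1)}(x)}=\frac{K^{(2)}(x,y)}{K^{(1)}(x,y)}=\frac{d^{(2)}(y)}{d^{(1)}(y)}>0 .
\]
So this ratio is a constant $\lambda$ on $A$.
With $\ell=\min\{1,\lambda\}$, we claim that
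\begin{equation}\label{eq:cover}
1\le d_x\le\ell\Delta\qquad\text{and}\qquad\sum_{B\ni x,y}w_B\ge\ell\qquad\text{for all }x,y\in A .
\end{equation}
The first part holds because $d_x\le\Delta$ and $d_x\le\lambda\Delta$.
For the second, we may assume $x\ne y$, as $a\ge2$.
If some $B\ni x,y$ has $|B|\le a$, then $w_B=1\ge\ell$.
Otherwise, every such $B$ has $w_B=a/|B|\ge\omega(|B|)/\omega(a)$, and the sum is at least $K^{(2)}(x,y)/\omega(a)\ge\lambda$.

\textbf{Step 2: a linear program.}
For $z\in\mathbb R^A$, write $z(B)=\sum_{x\in A\cap B}z_x$.
Let $\nu$ be the maximum of $z(A)$ over the bounded polytope given by
\[
z\ge0,\qquad z(B)\le\frac12\Big(1+\frac1{w_B}\Big)\quad\text{for all }B\in\cB .
\]
The constant vector $1/(\theta a)$ is feasible, because $|A\cap B|\le\theta(a+|B|)/2$ and $|B|/a\le1/w_B$.
Hence $\nu\ge1/\theta$.

Let $z$ be an optimal vertex and let $S$ be its support.
At least $|S|$ of the constraints indexed by $\cB$ are tight at $z$, and each has right-hand side at least $1$.
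Putting $\zeta_x=z_x-1/d_x$, we obtain
\begin{equation}\label{eq:vertex}
|S|\le\sum_{B\in\cB}z(B)=\sum_{x\in S}d_xz_x,
\qquad\text{that is,}\qquad
\sum_{x\in S}d_x\zeta_x\ge0 .
\end{equation}

\textbf{Step 3: the constraints at one object.}
For $x\in S$, let $U_x=\sum_{B\ni x}w_B$, so that $\ell\le U_x\le d_x$.
Adding the constraints at $x$ with weights $w_B$ and using~\eqref{eq:cover} gives
\[
\frac{d_x+U_x}{2}\ge\sum_{B\ni x}w_B\,z(B)=\sum_{y\in A}z_y\sum_{B\ni x,y}w_B\ge\ell\nu+(U_x-\ell)z_x .
\]
Equivalently,
\begin{equation}\label{eq:local}
\nu+\frac{U_x-\ell}{\ell}\,\zeta_x\le R_x,
\qquad\text{where}\qquad
R_x=\frac1\ell\Big(\frac{d_x+U_x}{2}-\frac{U_x-\ell}{d_x}\Big).
\end{equation}
If $d_x\ge2$, then $R_x$ is non-decreasing in $U_x$, so $R_x\le(d_x-1)/\ell+1/d_x$.
If $d_x=1$, then it is decreasing in $U_x$, so $R_x\le(1+1/\ell)/2$.
Since $1/\ell\le\Delta/d_x$, both cases give
\begin{equation}\label{eq:R}
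R_x\le\Delta-\frac{\Delta-1}{\max\{d_x,2\}}\le\frac N\Delta .
\end{equation}
By~\eqref{eq:vertex}, some $x\in S$ has $\zeta_x\ge0$.
For this $x$, we conclude that $1/\theta\le\nu\le R_x\le N/\Delta$.
\end{proof}

To \textit{blow up} a pair of clusterings is to replace every object by the same number of copies.
Blow-ups of $(\cP_q,\cQ_q)$, and disjoint unions of such blow-ups, keep all the properties in Proposition~\ref{prop:pg}.
Although Theorem~\ref{thm:ecs} assumes no regularity, for $\Delta\ge3$ these are its only extremal pairs.

\begin{thm}\label{thm:rigid}
Let $\cCone$ and $\cCtwo$ have overlap at most $\Delta$, where $\Delta\ge3$, and suppose that $\ECS=1$.
\begin{enumerate}
\item $F^*_{wo}=\varphi(\Delta)$ if and only if $q=\Delta-1$ is a prime power and, up to renaming the objects, $(\cCone,\cCtwo)$ is a disjoint union of blow-ups of $(\cP_q,\cQ_q)$.
\item If $\Delta-1$ is not a prime power, then $F^*_{wo}\ge\varphi(\Delta)+\delta$, where $\delta>0$ depends only on $\Delta$.
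\end{enumerate}
\end{thm}

We defer the proof to Appendix~\ref{app:proof}.
Equality in F\"uredi's theorem depends on the existence of a projective plane of order $\Delta-1$, which is an open problem.
Here the answer is unconditional, because the planes that appear inside the individual clusters must fit together into a three-dimensional space.

We now turn to the Omega index, for which no bound holds for individual clusters.
Take disjoint sets $A_1,A_2,A_3$, and let
\[
\cCone=\{A_1,A_2,A_3,A_1\cup A_2\cup A_3\},\qquad
\cCtwo=\{A_1\cup A_2,\,A_1\cup A_3,\,A_2\cup A_3\}.
\]
In both clusterings, a pair shares two clusters if it lies in one $A_i$, and one cluster otherwise.
So the overlap is $2$ and the Omega index is perfect, yet $F^*(A_1,\cCtwo)\to0$ as $A_2$ and $A_3$ grow.
On average, however, the clusters must match almost as well as under the ECS.
This needs only the co-clustering graph and the average overlap.

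\begin{thm}\label{thm:omega}
If $\cCone$ and $\cCtwo$ have the same co-clustering graph, and in particular if their Omega index is perfect, then
\[
F^*_{wo}(\cCone,\cCtwo)\ge\frac1{2\eta-1}.
\]
\end{thm}

For the proof, let $h_A=F_1(A,\cCtwo)/2$ for $A\in\cCone$ and $h_B=F_1(B,\cCone)/2$ for $B\in\cCtwo$.
Both are at least $|A\cap B|/(|A|+|B|)$.
For an object $x$, let
\[
H(x)=\sum_{A\in\cCone,\,A\ni x}h_A+\sum_{B\in\cCtwo,\,B\ni x}h_B .
\]

\begin{lem}\label{lem:avg}
Suppose that $O^{(1)}=O^{(2)}=O$, and that the average of $H$ over $X\setminus O$ is at least $\sigma\in[0,1]$.
Then $F^*_{wo}\ge\sigma/(2\eta-\sigma)$.
\end{lem}
\begin{proof}
The score $F^*_w$ is a weighted average of $h_C/(1-h_C)$ over the clusters of both clusterings.
The weight of $C\in\cC^{(k)}$ is $|C|/(2M^{(k)})\ge|C|/(2\eta|X\setminus O|)$.
Since $\sum_C|C|h_C=\sum_xH(x)$, the corresponding weighted average of $h_C$ is at least $\sigma/(2\eta)$.
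The function $h/(1-h)$ is increasing and convex, so Jensen's inequality and~\eqref{eq:out} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omega}]
Let $x$ be an object that is not an outlier, and let $A_0\in\cCone$ and $B_0\in\cCtwo$ be largest clusters containing $x$.
The graphs are equal, so the clusters of $\cCtwo$ that contain $x$ cover $A_0$.
Therefore
\[
\sum_{B\ni x}h_B\ge\sum_{B\ni x}\frac{|A_0\cap B|}{|A_0|+|B_0|}\ge\frac{|A_0|}{|A_0|+|B_0|}.
\]
In the same way, $\sum_{A\ni x}h_A\ge|B_0|/(|A_0|+|B_0|)$.
Hence $H(x)\ge1$, and we apply Lemma~\ref{lem:avg} with $\sigma=1$.
\end{proof}

\begin{remark}
By the prime number theorem, the largest prime $q<\Delta$ is $(1-o(1))\Delta$.
Proposition~\ref{prop:pg} and Theorem~\ref{thm:omega} therefore show that, for both measures, the worst value of $F^*_{wo}$ is $(1+o(1))/(2\Delta)$ as $\Delta\to\infty$ through all integers.
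Table~\ref{tab:values} lists the first cases.
\end{remark}

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Overlap $\Delta$ & 2 & 3 & 4 & 5 & 6\\
\midrule
Objects in $(\cP_q,\cQ_q)$ & 6 & 35 & 130 & 357 & 806\\
Minimum $F^*_{wo}$ under a perfect ECS & $1/2$ & $3/11$ & $2/11$ & $5/37$ & $3/28$\\
Lower bound under a perfect Omega index & $1/3$ & $1/5$ & $1/7$ & $1/9$ & $1/11$\\
\bottomrule
\end{tabular}
\caption{What a perfect score guarantees. The worst case for the Omega index lies between the last two rows.}
\label{tab:values}
\end{table}

\section{Extensions}
\subsection{Imperfect Agreement}
Benchmark scores are rarely perfect, so we next show that the guarantee degrades gradually.
Define the \textit{one-step agreement}
\[
s=\frac1n\sum_{x,y}\min\{W^{(1)}(x,y),W^{(2)}(x,y)\}=1-\frac{\|W^{(1)}-W^{(2)}\|}{2n},
\]
which is the limit of the ECS as $\alpha\to0$.

\begin{thm}\label{thm:robust}
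Let $\cCone$ and $\cCtwo$ have no outliers, and let $\rho=\max_xd^{(1)}(x)/\min_xd^{(1)}(x)$.
Then
\[
F^*_{wo}\ge\frac{s}{2\eta-s}
\qquad\text{and}\qquad
1-s\le\frac{(1+\alpha)(1+\alpha\rho)}{1-\alpha}\,(1-\ECS).
\]
\end{thm}
\begin{proof}
Fix $x$, and write $u=1/d^{(1)}(x)$ and $v=1/d^{(2)}(x)$.
Non-negative numbers satisfy $\min\{\sum_if_i,\sum_jg_j\}\le\sum_{i,j}\min\{f_i,g_j\}$.
In the version with loops, summing over $A\in\cCone$ and $B\in\cCtwo$ that contain $x$, we get
\begin{align*}
\sum_y\min\{W^{(1)}(x,y),W^{(2)}(x,y)\}
&\le\sum_{A,B}|A\cap B|\min\Big\{\frac u{|A|},\frac v{|B|}\Big\}\\
&\le\sum_{A,B}(u+v)\frac{|A\cap B|}{|A|+|B|}
\le\sum_{A,B}(uh_B+vh_A)=H(x).
\end{align*}
Without loops, the last fraction becomes $(|A\cap B|-1)/(|A|+|B|-2)$.
This is no larger, because $2|A\cap B|\le|A|+|B|$.
The first inequality now follows from Lemma~\ref{lem:avg} with $\sigma=s$.

For the second, we use the identity
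\[
\alpha(1-\alpha)(W^{(1)}-W^{(2)})=(I-\alpha W^{(1)})(\Pi^{(1)}-\Pi^{(2)})(I-\alpha W^{(2)}).
\]
Each row of $W^{(2)}$ sums to $1$.
Each column of $W^{(1)}$ sums to at most $\rho$, since $\sum_xK^{(1)}(x,y)=d^{(1)}(y)$.
Taking norms gives
\[
\alpha(1-\alpha)\cdot2n(1-s)\le(1+\alpha\rho)(1+\alpha)\cdot2\alpha n(1-\ECS).\qedhere
\]
\end{proof}

The first bound is asymptotically sharp across the whole range of $s$.

\begin{prop}\label{prop:net}
For every prime power $q$ and every $1\le\Delta\le q+1$, there are two clusterings, each placing every object in exactly $\Delta$ clusters, with
\[
s\ge\frac{\Delta}{q+1},\qquad\frac{s}{2\eta-s}\ge\frac1{2q+1},\qquad F^*_{wo}=\frac1{2q-1}.
\]
\end{prop}
\begin{proof}
Let the objects be the $2\times2$ matrices over $\mathbb F_q$, and choose $\Delta$ one-dimensional subspaces of $\mathbb F_q^2$.
For each chosen subspace $V$, put in $\cCone$ all cosets of the space of matrices with columns in $V$, and put in $\cCtwo$ all cosets of the space of matrices with rows in $V$.
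Each of these spaces has $q^2$ elements.
Two spaces of the same kind share only the zero matrix, and two of different kinds share $q$ matrices.
Hence every best match has $F^*=q/(2q^2-q)$.

In either clustering, an object has $\Delta(q^2-1)$ neighbours, all with the same weight, and $\Delta^2(q-1)$ of them are neighbours in both.
The loops, if present, have equal weights.
So $s\ge\Delta/(q+1)$, and the second inequality follows from $\eta=\Delta$.
\end{proof}

\subsection{Larger Tuples}
One might hope to obtain a better guarantee by weighting the pairs differently, or by counting triples.
Say that two clusterings \textit{agree on $t$-tuples} if, for every non-empty set $T$ of at most $t$ objects, the multiset of sizes of the clusters containing $T$ is the same in both.
A measure that uses only this information treats such clusterings as identical.
Since $\cP_q$ and $\cQ_q$ agree on $2$-tuples, reweighting the pairs cannot improve Theorem~\ref{thm:ecs} at $\Delta=q+1$.
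Larger tuples do help, but only by changing the exponent.

\begin{prop}\label{prop:tuples}
Let $t\ge2$.
If two clusterings with overlap at most $\Delta$ agree on $t$-tuples, then every cluster has a match with $F^*\ge1/(2\Delta^{1/(t-1)}-1)$.
For fixed $t$, the infimum of $F^*_{wo}$ over such pairs is $\Theta(\Delta^{-1/(t-1)})$.
\end{prop}
\begin{proof}
Fix $x\in A\in\cCone$.
Each sequence of $t-1$ objects of $A$ lies, together with $x$, in a cluster of $\cCtwo$ of size $|A|$.
At most $\Delta$ clusters of this size contain $x$, so one of them, say $B$, has $|A\cap B|^{t-1}\ge|A|^{t-1}/\Delta$.
Thus $F_1(A,B)\ge\Delta^{-1/(t-1)}$.
By symmetry and~\eqref{eq:out}, this proves both lower bounds.

For the upper bound, we use two cosets of a Reed--Solomon code.
Let $q>t$ be a prime and let $X=\mathbb F_q^2$.
Let $\cCone$ consist of the graphs of the polynomials of degree less than $t$, and $\cCtwo$ of the graphs of the monic polynomials of degree $t$.
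All clusters have size $q$.
A set of $k\le t$ objects lies in $q^{t-k}$ clusters of each clustering if its first coordinates are distinct, and in none otherwise.
So the clusterings agree on $t$-tuples and have overlap $q^{t-1}$.
Clusters from different clusterings share at most $t$ objects, whence $F^*_{wo}\le t/(2q-t)$.
For large $\Delta$, Bertrand's postulate gives a suitable $q$ between $\Delta^{1/(t-1)}/2$ and $\Delta^{1/(t-1)}$.
\end{proof}

\section{Conclusion}
Agreement on every pair does force two overlapping clusterings to have similar clusters, but only to the extent of about $1/(2\Delta)$.
With three clusters per object, both the ECS and the Omega index can be perfect while $F^*_{wo}=3/11$.
This supports reporting a set-matching score alongside either measure when the goal is to recover the clusters themselves.

We have not determined the exact worst case for the Omega index.
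When $\Delta-1$ is a prime power, it lies between $1/(2\Delta-1)$ and $\varphi(\Delta)=1/(2\Delta-3+2/\Delta)$, and it would be interesting to know whether projective space is again extremal.
The exact worst case for the ECS also remains open when $\Delta\ge3$ and $\Delta-1$ is not a prime power, starting with $\Delta=7$.

\appendix
\section{Proof of Theorem~\ref{thm:rigid}}\label{app:proof}

\begin{thm*}[\textbf{\ref{thm:rigid}}]
Let $\cCone$ and $\cCtwo$ have overlap at most $\Delta$, where $\Delta\ge3$, and suppose that $\ECS=1$.
\begin{enumerate}
\item $F^*_{wo}=\varphi(\Delta)$ if and only if $q=\Delta-1$ is a prime power and, up to renaming the objects, $(\cCone,\cCtwo)$ is a disjoint union of blow-ups of $(\cP_q,\cQ_q)$.
\item If $\Delta-1$ is not a prime power, then $F^*_{wo}\ge\varphi(\Delta)+\delta$, where $\delta>0$ depends only on $\Delta$.
\end{enumerate}
\end{thm*}

We first show that a badly matched cluster carries a projective plane, and then that neighbouring planes fit together.
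Keep the hypotheses of the theorem, and let $q=\Delta-1$.
Let $0\le\eps\le\eps_0$, where $\eps_0>0$ is sufficiently small in terms of $\Delta$.
Implied constants depend only on $\Delta$, so all error terms vanish when $\eps=0$.
Call a cluster \textit{critical} if its best $F_1$ score in the other clustering is at most $\Delta/N+\eps$.

\begin{lem}\label{lem:plane}
Let $A\in\cCone$ be critical.
Divide $A$ into classes, two objects being in the same class if they belong to the same clusters of $\cCtwo$.
Then the classes, as points, and the clusters of $\cCtwo$ that meet $A$, as lines, form a projective plane of order $q$.
Each class has size $(1+\bigO(\eps))|A|/N$, and each $B\in\cCtwo$ that meets $A$ satisfies
\[
|B|=(1+\bigO(\eps))|A|,\qquad|A\cap B|=\Big(\frac\Delta N+\bigO(\eps)\Big)|A| .
\]
The same holds with the clusterings exchanged.
\end{lem}
\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:ecs}.
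Since $1/\theta\le\nu\le N/\Delta$ and $A$ is critical, $\nu=N/\Delta-\bigO(\eps)$.
By~\eqref{eq:vertex}, $|S|\le\Delta\nu\le N$.

Consider any $x\in S$ with $\zeta_x\ge-\bigO(\eps)$.
As $0\le(U_x-\ell)/\ell\le\Delta$, inequality~\eqref{eq:local} gives $R_x\ge N/\Delta-\bigO(\eps)$.
If $d_x<\Delta$, then~\eqref{eq:R} and $\Delta\ge3$ give $R_x\le\Delta-1=N/\Delta-1/\Delta$, a contradiction.
So $d_x=\Delta$, and $\ell=1$ by~\eqref{eq:cover}.
Now
\[
R_x=\frac N\Delta-(\Delta-U_x)\Big(\frac12-\frac1\Delta\Big),
\]
so $U_x=\Delta-\bigO(\eps)$.
Returning to~\eqref{eq:local}, we get $\zeta_x\le\bigO(\eps)$.
In summary,
\begin{equation}\label{eq:near}
d_x=\Delta,\qquad w_B=1-\bigO(\eps)\ \text{ for all }B\ni x,\qquad z_x=\frac1\Delta+\bigO(\eps).
\end{equation}
Apply this first to the objects with $\zeta_x\ge0$, to see that $\zeta_x\le\bigO(\eps)$ throughout $S$.
Then~\eqref{eq:vertex} and $|S|\le N$ give $\zeta_x\ge-\bigO(\eps)$ throughout $S$.
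A second application shows that~\eqref{eq:near} holds for every $x\in S$.

It follows that the integer $|S|=\Delta\nu+\bigO(\eps)$ equals $N$.
A cluster $B\in\cB$ that meets $S$ has $z(B)\le1+\bigO(\eps)$, and so $|B\cap S|\le\Delta$.
By~\eqref{eq:cover}, the $\Delta$ clusters through an object of $S$ cover the other $N-1=\Delta(\Delta-1)$ objects of $S$.
Hence each of them meets $S$ in exactly $\Delta$ objects, and two objects of $S$ share exactly one cluster.
So $S$ and the clusters of $\cB$ that meet it form a projective plane of order $q$.

Now let $y$ be any object of $A$.
It lies in at most $\Delta$ clusters of $\cCtwo$, and these cover $S$.
One line covers $\Delta$ points, each further line adds at most $\Delta-1$, and $\Delta+(\Delta-1)^2=N$.
So $y$ lies in $\Delta$ lines of the plane and in no other cluster of $\cCtwo$.
Moreover, in any ordering of these lines the third adds $\Delta-1$ new points, so it passes through the intersection of the first two.
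They are therefore the lines through one point of $S$, and $y$ is in the class of that point.
This proves the first assertion.

It remains to estimate the sizes.
For $B\in\cB$, we have $|B|\le a/w_B=(1+\bigO(\eps))a$, and so $|A\cap B|\le\theta(a+|B|)/2\le(\Delta/N+\bigO(\eps))a$.
These $N$ intersections have total size $\Delta a$, so each has size $(\Delta/N+\bigO(\eps))a$.
Then $|B|\ge2|A\cap B|/\theta-a=(1-\bigO(\eps))a$.
Finally, for a class of size $m$, summing $|A\cap B|$ over the lines through it gives $a+(\Delta-1)m=(\Delta^2/N+\bigO(\eps))a$.
Hence $m=(1+\bigO(\eps))a/N$.
\end{proof}

We need the finite case of the Veblen--Young theorem~\cite[Section 1.4]{dembowski}.
Consider a finite system of points and lines in which any two points lie on exactly one line, every line has at least three points, and some two lines are disjoint.
Suppose that any line meeting two sides of a triangle in distinct points also meets the third side.
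Then the system consists of the points and lines of $\PG(k,r)$, for some $k\ge3$ and some prime power $r$.

Let $\Gamma$ be the bipartite graph with sides $\cCone$ and $\cCtwo$ in which two clusters are adjacent if they intersect.

\begin{lem}\label{lem:space}
Suppose that every cluster within distance $3$ of $A_0\in\cCone$ in $\Gamma$ is critical.
Then $q$ is a prime power.
If $\eps=0$, the clusters in the component of $A_0$ form a blow-up of $(\cP_q,\cQ_q)$.
\end{lem}
\begin{proof}
Suppose that $A_0,B_1,A_2,B_3,A_4$ is a shortest path in $\Gamma$.
By Lemma~\ref{lem:plane}, $A_0$ and $A_2$ are lines of the plane on $B_1$, so they share an object $x$.
Similarly, $A_2$ and $A_4$ share an object $y$.
Since $x,y\in A_2$, some cluster of $\cCtwo$ contains both.
It is adjacent to $A_0$ and $A_4$, a contradiction.
So every cluster in the component is critical.
The same argument now shows that any two clusters of $\cCone$ in the component have a common neighbour.

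Restrict attention to this component and the objects it covers.
By Lemma~\ref{lem:plane}, $d^{(1)}(x)=d^{(2)}(x)=\Delta$ for every object, so $K^{(1)}=K^{(2)}$.
Also, all clusters containing $x$ have the same size up to a factor $1+\bigO(\eps)$.
As sizes are at least $2$, the same is true of their weights $\omega$.
Hence $c^{(1)}(x,y)=(1+\bigO(\eps))c^{(2)}(x,y)$ for $x\ne y$.
These are integers no larger than $\Delta$, so they are equal.
In particular, two objects share all $\Delta$ of their clusters in $\cCone$ if and only if they do so in $\cCtwo$.
The classes of Lemma~\ref{lem:plane} thus form a single partition of the objects, and every cluster is a union of $N$ classes.

Define a new geometry whose \textit{points} are the clusters of $\cCone$ and whose \textit{lines} are the classes, with incidence given by containment.
Each line has $q+1\ge3$ points, and each point is on $N$ lines.
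For $B\in\cCtwo$, the classes in $B$ and all the points on them form a projective plane $\pi_B$, the dual of the plane in Lemma~\ref{lem:plane}.
Two lines through a common point $A$ lie in a common $\pi_B$, by Lemma~\ref{lem:plane} applied to $A$, so they have no other common point.
Any two points lie in a common $\pi_B$, by the first paragraph, so they are joined by exactly one line.
It follows that a line with two points in $\pi_B$ belongs to $\pi_B$.

Two sides of a triangle lie in some $\pi_B$.
This plane contains the third side and every line that meets the first two sides in distinct points, so every such line meets the third side.
There are disjoint lines, since only $q+1$ of the $N$ lines through a point meet a given line not through it.
By the Veblen--Young theorem, $q$ is a prime power and the geometry is $\PG(k,q)$.
Each point is on $N=q^2+q+1$ lines, so $k=3$.

Each $\pi_B$ is a subspace with $N$ points, and hence a plane of $\PG(3,q)$.
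Every plane arises in this way, because it is spanned by two intersecting lines.
So contracting the classes turns the component into $(\cP_q,\cQ_q)$.
If $\eps=0$, then the classes within each cluster have equal size by Lemma~\ref{lem:plane}, and by connectivity all classes do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\textbf{Part 1}:
In a blow-up of $(\cP_q,\cQ_q)$, all clusters have the same size, and the two clusterings have the same $d$ and $c$.
Jaccard indices are unchanged.
So a disjoint union of blow-ups has $\ECS=1$ and $F^*_{wo}=\varphi(\Delta)$.

Conversely, suppose that $F^*_{wo}=\varphi(\Delta)$.
By Theorem~\ref{thm:ecs} and~\eqref{eq:out}, there are no outliers and every best match has $F^*=\varphi(\Delta)$.
So every cluster is critical with $\eps=0$, and Lemma~\ref{lem:space} applies to each component of $\Gamma$.

\textbf{Part 2}:
Take $\eps=\eps_0$.
By Lemma~\ref{lem:plane}, a critical neighbour $C'$ of any cluster $C$ satisfies $|C'|\le2|C|$ and $|C\cap C'|\ge\Delta|C|/(2N)$.
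The intersections of $C$ with its neighbours have total size at most $\Delta|C|$.
Hence $C$ has at most $2N$ critical neighbours, and their total size is at most $4N|C|$.

Since $q$ is not a prime power, Lemma~\ref{lem:space} shows that every $A\in\cCone$ is within distance $3$ of a non-critical cluster.
Assign $A$ to a nearest one, say $C$.
On a shortest path from $C$ to $A$, every cluster other than $C$ is critical.
So the clusters assigned to $C$ have total size at most $\Lambda|C|$, where $\Lambda=\sum_{j=0}^3(4N)^j$.
The non-critical clusters therefore have total size at least $M^{(1)}/\Lambda$.

The clusterings have the same outliers, so $M^{(2)}\le\Delta M^{(1)}$.
Thus the non-critical clusters carry weight at least $1/(2\Delta\Lambda)$ in the average $F^*_w$.
Each has a match with $F^*\ge\varphi(\Delta)+\eps_0/2$, because $u/(2-u)$ has derivative at least $1/2$ on $[0,1]$.
Every other cluster has a match with $F^*\ge\varphi(\Delta)$, by Theorem~\ref{thm:ecs}.
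Using~\eqref{eq:out}, we conclude that
\[
F^*_{wo}\ge F^*_w\ge\varphi(\Delta)+\frac{\eps_0}{4\Delta\Lambda}.\qedhere
\]
\end{proof}

\end{document}
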